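\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{appprop}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{intuition}{Intuition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\e}{\epsilon}
\newcommand{\ul}{\underline{\lambda}}
\renewcommand{\t}{\theta}

\title{A Capacity Test for the Selection of Narratives}
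\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent A Bayesian agent with an analytic model observes i.i.d.\ outcomes from a finite set. Jin (2026) shows that her belief concentrates at a polynomial rate on the best fits with the smallest local learning coefficient, provided that the model is weakly identified and renormalizable. He leaves open the smallest set on which it concentrates. We remove both assumptions and characterize this set. For every subanalytic set of parameters and a large class of rates, a deterministic integral of \textit{Gaussian capacities} decides whether the posterior probability of the set almost surely vanishes faster than the rate. Under Jin's assumptions, the test for the smallest set becomes an explicit Gaussian integral. Without them, Occam's razor can be reversed. With at most four outcomes, some narrative with the smallest learning coefficient always survives. With five, the agent may abandon all of them.
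\end{abstract}

\section{Introduction}

\subsection{Motivation and Overview}

When several explanations fit the data equally well, which ones does a Bayesian agent keep? Berk (1966) shows that she discards every parameter that is not a best fit. Jin (2026) divides the best fits into \textit{narratives} and ranks them by their local learning coefficient. His Theorem 1 states that the minimizers of this coefficient form the smallest closed set that attracts the posterior at a polynomial rate.

That theorem has two limitations. First, it requires that all best fits induce one distribution (weak identification) and that the second moment of the log-likelihood ratio be bounded by a multiple of its mean (renormalizability). Either can fail under misspecification. Second, the agent may discard further parameters more slowly. Jin calls the smallest closed set that attracts the posterior the \textit{tightest set}. He bounds it from both sides, lists its characterization as an open problem, and conjectures that the answer involves the cluster set in the law of the iterated logarithm.

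Our first main result, Theorem \ref{main1}, removes both limitations. At each date, we collect the standardized sampling errors under which a given set of parameters would have posterior probability above a given rate. Up to constant factors in the rate, the posterior exceeds the rate infinitely often if and only if the Gaussian capacity of these errors has an infinite integral over logarithmic time. This identifies the tightest set, and its counterpart for polynomial rates, in every analytic model with finitely many outcomes. The model may be singular and misspecified, and it may have a continuum of best-fitting distributions.

Our second main result, Theorem \ref{main2}, evaluates the test under Jin's assumptions. Membership in the tightest set is equivalent to the divergence of a Gaussian integral that can be read off a resolution of singularities. The cluster set in the conjecture determines the answer up to ties, and the integral resolves the ties.

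Our third main result, Theorem \ref{main3}, shows that the assumptions we remove matter for the prediction. With five or more outcomes, a weakly identified agent can become certain of a narrative that does not minimize the learning coefficient. With four or fewer, this is impossible. We also derive the resulting restriction on long-run actions.

\subsection{Related Literature}

\paragraph{Misspecified learning.} The closest paper is Jin (2026), whose framework we adopt. His Theorem S.4 allows finitely many best-fitting distributions, each of them renormalizable, and his Proposition S.3 brackets the tightest set. He also treats general outcome spaces, which we do not. Esponda and Pouzo (2016) introduce Berk-Nash equilibrium, and Fudenberg, Lanzani and Strack (2021) use oscillations of beliefs between best fits to restrict limit actions.

\paragraph{Singular learning theory.} Watanabe (2009, 2010) uses the resolution of singularities of Hironaka (1964) to find the limit in distribution of the normalized marginal likelihood. The function $\Psi$ below and the term of highest multiplicity in \eqref{eq:zhat} come from his expansion; see also Bhattacharya, Pati and Plummer (2020). Almost sure statements require the terms of lower multiplicity as well. Nagayasu and Watanabe (2020) study the marginal likelihood when the best-fitting distribution is not unique. The link between mixtures of likelihood ratios and iterated logarithm boundaries goes back to Robbins and Siegmund (1970).

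\paragraph{Integral tests.} Classical tests decide whether a random walk or Brownian motion crosses a boundary (Kolmogorov's test; see Erd\H{o}s, 1942) or returns to a shrinking ball (Dvoretzky and Erd\H{o}s, 1951; Spitzer, 1958). Fukai and Uchiyama (1996) treat arbitrary space-time sets using space-time capacity. We show that, for the sets generated by analytic models, capacities at single dates suffice. One half of our argument is a version of the ``Pascal principle'' that moving does not help a target to hide (Moreau et al., 2003). The other half combines o-minimal geometry with the selection theorem of Fefferman and Shvartsman (2018) and the martingale decomposition of Lyons and Zheng (1988).

\section{Model}

\subsection{Exogenous Learning}

Outcomes $y_1,y_2,\ldots$ are i.i.d.\ with law $P_*$, whose support $Y$ is finite, and $n:=|Y|-1\geq1$. The agent has a parameter space $\Theta\subseteq\R^d$, subjective distributions $Q_\t$, and a prior $\mu_0$. We maintain the following assumption.

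\begin{assumption}\label{as1}\leavevmode
\begin{enumerate}[(i)]
\item (Parameter space): $\Theta$ is compact and convex, has nonempty interior, and is defined by finitely many analytic inequalities.
\item (Analyticity): Every $Q_\t$ has support $Y$, and $\ell(\t):=(\log Q_\t(y))_{y\in Y}$ is real analytic on a neighborhood of $\Theta$.
\item (Prior): $\mu_0$ has a density on $\Theta$ that is bounded above and away from zero.
\end{enumerate}
\end{assumption}

Let $N_t\in\R^Y$ count the first $t$ outcomes, and write $x\cdot w:=\sum_yx_yw_y$. The posterior is $\mu_t(d\t)\propto e^{N_t\cdot\ell(\t)}\mu_0(d\t)$. Balls $B(\t,r)$ are taken within $\Theta$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$.

\subsection{Kullback-Leibler Divergence}

Let $K(\t):=D_{KL}(P_*\|Q_\t)-\min_{\t'}D_{KL}(P_*\|Q_{\t'})$ and $\Theta^*:=\{K=0\}$. Whenever we mention learning coefficients, we assume $K\not\equiv0$. For $\t\in\Theta^*$ and small $r$, analyticity alone gives
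\begin{equation}\label{eq:vol}
\Leb\big(B(\t,r)\cap\{K\leq\e\}\big)\asymp\e^{\lambda(\t)}\big(\log\tfrac1\e\big)^{m(\t)-1}\quad\text{as }\e\downarrow0
\end{equation}
(Watanabe, 2009; Jin, 2026, proof of Proposition S.1). Here $\lambda(\t)$ is the \textbf{local learning coefficient} and $m(\t)$ is the \textbf{multiplicity}. Let $\ul$ be the minimum of $\lambda$ and $\Theta^{**}$ the set of its minimizers. Let $\Theta^{**}_m$ be the set of maximizers of $m$ on $\Theta^{**}$.

For finite $Y$, weak identification and renormalizability together amount to the next condition. We impose it only where stated. The inequality is automatic under correct specification.

\begin{assumption}\label{as2}
$K\not\equiv0$, and some $\ell_*\in\R^Y$ satisfies $|\ell(\t)-\ell_*|^2\leq CK(\t)$ on $\Theta$.
\end{assumption}

\begin{defn}[Attracting sets]
The \textbf{tightest set} $\Theta^\dag$ consists of the $\t$ that have no neighborhood $U$ with $\mu_t(U)\to0$ almost surely. The \textbf{polynomial concentration set} $\Theta^\ddag$ consists of the $\t$ that have no neighborhood $U$ with $t^\alpha\mu_t(U)\to0$ almost surely for some $\alpha>0$.
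\end{defn}

By compactness, $\Theta^\dag$ is the smallest closed set whose neighborhoods all have posterior probability tending to one almost surely. Likewise, $\Theta^\ddag$ is the smallest closed set for which this happens at a polynomial rate. Neither depends on the prior. Theorem 1 and Proposition S.3(ii) of Jin (2026) say that, under Assumption \ref{as2},
\begin{equation}\label{eq:jin}
\Theta^{**}_m\subseteq\Theta^\dag\subseteq\Theta^\ddag=\Theta^{**}.
\end{equation}

\section{Narratives and Exogenous Convergence}

\subsection{Sampling Errors and Capacity}

Let $S_t:=N_t-tP_*$. The \textbf{sampling error} $X_t:=S_t/\sqrt t$ lies in $H:=\{x\in\R^Y:\sum_yx_y=0\}$. We give $H$ the Euclidean norm $\|x\|^2:=\sum_yx_y^2/P_*(y)$, in which $X_t$ has identity covariance. Let $\gamma$ be the standard Gaussian measure on $H\cong\R^n$. For $x\in H$, define
\[
Z_{t,x}(U):=\int_Ue^{-tK(\t)+\sqrt t\,x\cdot\ell(\t)}d\t,\qquad\Pi_{t,x}(U):=\frac{Z_{t,x}(U)}{Z_{t,x}(\Theta)}.
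\]
The belief $\Pi_{t,x}$ is deterministic, and $\mu_t(U)\asymp\Pi_{t,X_t}(U)$.

\begin{defn}[Capacity]
The \textbf{Gaussian capacity} of an open set $G\subseteq H$ is
\[
\capa(G):=\inf\Big\{\int(f^2+\|\nabla f\|^2)d\gamma:\ f\in W^{1,2}(\gamma),\ f\geq1\text{ a.e.\ on }G\Big\}.
\]
For $U\subseteq\Theta$ and a positive function $\rho$, the \textbf{capacity integral} is
\[
\CC(U,\rho):=\int_3^\infty\capa\{x\in H:\Pi_{t,x}(U)>\rho(t)\}\,\frac{dt}t.
\]
\end{defn}

A set or function is \textbf{definable} if it is described by a first-order formula built from real polynomials, analytic functions restricted to compact boxes, and the exponential function. It is (globally) \textbf{subanalytic} if the exponential is not needed. Finite unions of balls in $\Theta$ and their complements are subanalytic. A \textbf{rate} is a positive definable function on $[3,\infty)$ with $\log\rho(t)=O(t)$. Examples are constants, $t^{-\alpha}(\log t)^\beta$, and $\exp(-t^\alpha)$ with $\alpha\leq1$.

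\subsection{Exogenous Convergence}

Our first main result does not use Assumption \ref{as2}.

\begin{theorem}[Capacity test]\label{main1}\leavevmode
\begin{enumerate}[(i)]
\item Let $U\subseteq\Theta$ be subanalytic and let $\rho$ be a rate. If $\CC(U,\e\rho)<\infty$ for every $\e>0$, then $\mu_t(U)/\rho(t)\to0$ almost surely. Otherwise, $\limsup_t\mu_t(U)/\rho(t)>0$ almost surely.
\item $\t\in\Theta^\dag$ if and only if for every $r>0$ there is $\e>0$ with $\CC(B(\t,r),\e)=\infty$.
\item $\t\in\Theta^\ddag$ if and only if $\CC(B(\t,r),t^{-\alpha})=\infty$ for all $r,\alpha>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main1}.
\end{proof}

Part (iii) extends both halves of Jin's Theorem 1 to all analytic models, and part (ii) characterizes the tightest set. Part (i) also gives the exact polynomial exponent. For subanalytic $U$ of positive measure, almost surely
\[
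\limsup_t\frac{\log\mu_t(U)}{\log t}=-\inf\{\alpha:\CC(U,t^{-\alpha})=\infty\}.
\]

\begin{intuition}
In logarithmic time, the sampling error behaves like a stationary Ornstein-Uhlenbeck process. The capacity of a set is comparable to the chance that this process visits it in one unit of time. Thus, $\CC(U,\rho)$ counts the expected number of episodes in which the agent gives $U$ more weight than $\rho$.

Two difficulties arise. The favorable errors move over time, and they may form a set as thin as a single observation, which a Gaussian approximation cannot resolve. Analyticity handles both. It forces the set to move along a Lipschitz flow, and it makes a near miss of the set lead to a hit with probability bounded away from zero.
\end{intuition}

\subsection{Tightest Convergence}

We now impose Assumption \ref{as2} and make part (ii) explicit. We use the resolution and standard form of Watanabe (2009), in the version of Jin (2026, Theorems S.2 and S.3 and Proposition S.1). They provide finitely many \textbf{charts}. Each is an analytic map $g$ from a box $\prod_{j\leq d}[0,\bar u_j]$, $0<\bar u_j\leq1$, into $\Theta$, with exponents $k\in(\frac12\mathbb Z_+)^d\setminus\{0\}$ and $h\in\mathbb Z_+^d$, such that
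\[
K(g(u))=u^{2k},\qquad\ell(g(u))-\ell_*=u^kv(u),
\]
where $v$ is H\"older continuous of order $1/2$. For some $\e_0>0$ and all measurable $F\geq0$,
\begin{equation}\label{eq:charts}
c\int_{\{K\leq\e_0\}}F\,d\t\leq\sum_{\text{charts}}\int F(g(u))u^hdu\leq C\int_\Theta F\,d\t.
\end{equation}
Finally, $\ul$ is the smallest ratio $(h_j+1)/2k_j$ over all charts. Any family of charts with these properties can be used below.

In a chart, let $J:=\{j:h_j+1=2\ul k_j\}$. For nonempty $I\subseteq J$, give the face $\{u_j=0\text{ for }j\in I\}$ the measure
\[
\omega_I:=\prod_{j\in J\setminus I}du_j\prod_{j\notin J}u_j^{h_j-2\ul k_j}du_j.
\]
It is finite because the exponents exceed $-1$. Let $\nu_m$ be the sum, over all charts and all $I$ with $|I|=m$, of the image of $\omega_I$ under $u\mapsto(g(u),v(u))$. This is a finite measure on $\Theta\times\R^Y$ with compact support. For $s\geq1$, let
\begin{equation}\label{eq:zhat}
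\hat Z_{s,x}(U):=\sum_{m=1}^ds^{m-1}\int_{U\times\R^Y}\Psi(x\cdot v)\,\nu_m(d\t,dv),\qquad\Psi(z):=\int_0^\infty r^{\ul-1}e^{-r+z\sqrt r}dr,
\end{equation}
and $\hat\Pi_{s,x}:=\hat Z_{s,x}/\hat Z_{s,x}(\Theta)$. The variable $s$ stands for $\log t$.

\begin{defn}[Lifetime]
The \textbf{lifetime} of $U$ under the sampling error $x$ is
\[
T_\e(U,x):=\Leb\{s\geq1:\hat\Pi_{s,x}(U)>\e\}.
\]
\end{defn}

The lifetime measures how long the agent would entertain $U$ if her sampling error stayed at $x$. It is computed from a single polynomial inequality in $s$.

\begin{theorem}[Tightest set]\label{main2}
Under Assumption \ref{as2}, $\t\in\Theta^\dag$ if and only if for every $r>0$ there is $\e>0$ with
\[
\int_H(1+\|x\|^2)\,T_\e(B(\t,r),x)\,\gamma(dx)=\infty.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:main2}.
\end{proof}

The closed unit ball of $H$ is the almost sure cluster set of $X_t/\sqrt{2\log\log t}$, so it is the ball in Jin's conjecture. For $\zeta\in H$, give each triple $(m,\t,v)$ with $(\t,v)\in\operatorname{supp}\nu_m$ the \textbf{score} $m+\frac12(\zeta\cdot v)_+^2$. Let $\Theta_\zeta$ be the set of parameters in the triples with the highest score.

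\begin{corollary}\label{lil}
Under Assumption \ref{as2}, $\Theta^\dag$ intersects every $\Theta_\zeta$ with $\|\zeta\|\leq1$ and is contained in the union of these sets.
\end{corollary}
\begin{proof}
See Appendix \ref{app:main2}.
\end{proof}

A favorable sampling error can therefore compensate for a lower multiplicity. If the highest score is always attained by a single parameter, the corollary determines $\Theta^\dag$. Example \ref{tie} shows that ties can be resolved in either direction.

\section{Singular Equilibrium and Endogenous Convergence}

Suppose now that in each period the agent picks an action $a$ from a finite set, observes $y\sim P^a_*$, and receives $u(a,y)$. She discounts by $\beta\in[0,1)$, and Assumption \ref{as1} holds for each $(P^a_*,\{Q^a_\t\})$. Write $\Theta^\dag(a)$ and $\Theta_\zeta(a)$ for the corresponding sets. An action is a \textbf{limit action} if, under some optimal policy, it is eventually played forever with positive probability.

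\begin{proposition}\label{endo}
Every limit action $a$ is a myopic best reply to a belief whose support lies in $\Theta^\dag(a)$ and induces a single distribution $Q^a_\t$. If Assumption \ref{as2} holds for $a$, then for every $\|\zeta\|\leq1$ there is such a belief on $\Theta^\dag(a)\cap\Theta_\zeta(a)$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:endo}.
\end{proof}

Jin's Theorem 3 requires Assumption \ref{as2} and concludes that $a$ is a singular equilibrium, that is, a best reply to some belief on $\Theta^{**}(a)$. By \eqref{eq:jin}, Proposition \ref{endo} implies it.

\section{Applications}

Our examples use the following coordinates. Fix $Q_0\neq P_*$ with support $Y$. Let $b_1,\ldots,b_{n-1}$ be an $L^2(P_*)$-orthonormal basis of $\{b\in\R^Y:P_*\cdot b=Q_0\cdot b=0\}$. The functions
\[
\kappa:=D_{KL}(P_*\|Q)-D_{KL}(P_*\|Q_0),\qquad w_i:=\E_{P_*}[b_i\log(Q/Q_0)]
\]
have independent differentials at $Q_0$. They thus have an analytic local inverse $Q[\kappa,w]$, with
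\[
\log Q[\kappa,w]=\log Q_0+\textstyle\sum_iw_ib_i+O(|\kappa|+|w|^2).
\]
The functions $\xi_i:=x\cdot b_i$ are $n-1$ orthonormal coordinates on $H$. Below, $\eta>0$ is small enough for the models to be well defined.

\subsection{Ties Between Narratives}

\begin{example}\label{tie}
Let $n=2$, $\Theta=[0,\eta]\times[0,1]^2$, and
\[
Q_\t=Q\big[\t_1^2\t_2^2,\ \sqrt2\,\t_1\t_2^2\t_3^p\big],\qquad p\in\{0,1\}.
\]
Both models satisfy Assumption \ref{as2} and have $K=\t_1^2\t_2^2$. Hence $\ul=1/2$, $\Theta^{**}=\{\t_1\t_2=0\}$, and $\Theta^{**}_m=\{\t_1=\t_2=0\}$. The identity map is a chart with $J=\{1,2\}$. We have $v=0$ on $\{\t_2=0\}$ and $v=\sqrt2\,\t_2\t_3^pb_1$ on $\{\t_1=0\}$.

For $\|\zeta\|\leq1$, the highest score is $2$, and it is attained on $\Theta^{**}_m$. The only other parameters that ever attain it have $\t_1=0$ and $\t_2\t_3^p=1$, and they do so when $\zeta\cdot b_1=1$. Let $U$ be a small ball around one of them, and let
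\[
F(\xi):=\int_{[0,1]^2}\Psi(\sqrt2\,\t_2\t_3^p\xi)\,d\t_2d\t_3.
\]
Then $\hat Z_{s,x}(\Theta)\asymp s+F(\xi)$ and $\hat Z_{s,x}(U)\leq F(\xi)$. For $\xi\geq0$, monotonicity of $\Psi$ gives $\hat Z_{s,x}(U)\geq cF(\xi)$. Hence $T_\e\leq CF/\e$, and $T_\e\geq F-1$ when $\xi\geq0$ and $\e$ is small.

Here $\Psi(z)\asymp e^{z^2/4}$ for $z\geq0$. Thus $F(\xi)\asymp\xi^{-2-2p}e^{\xi^2/2}$ for $\xi\geq1$, and $F$ is bounded elsewhere. The integral in Theorem \ref{main2} behaves like $\int_1^\infty\xi^{-2p}d\xi$, so
\[
\Theta^\dag=\{\t_1=0,\ \t_2\in\{0,1\}\}\ \text{ if }p=0,\qquad\Theta^\dag=\{\t_1=\t_2=0\}\ \text{ if }p=1.
\]
The parameter $(0,1,1)$ has the same learning coefficient, multiplicity, and score in both models, but survives only in the first. In that model, both inclusions in \eqref{eq:jin} are strict.
\end{example}

\subsection{Occam's Razor and the Number of Outcomes}

Without Assumption \ref{as2}, a narrative with a larger learning coefficient may gain by fitting the sampling error. Whether it can displace its rivals permanently depends on $|Y|$.

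\begin{theorem}\label{main3}
Suppose $K\not\equiv0$.
\begin{enumerate}[(i)]
\item If $|Y|\leq4$, then $\Theta^{**}_m\subseteq\Theta^\dag$.
\item For every $|Y|\geq5$ and every $P_*$ with support $Y$, there is a weakly identified model whose posterior converges almost surely to a point mass outside $\Theta^{**}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:main3} for (i) and Example \ref{five} for (ii).
\end{proof}

\begin{example}\label{five}
Let $n\geq2$, $\t=(q,z)\in[0,1]\times[-\eta,\eta]^{n-1}$, and
\[
Q_\t=Q\big[\,|z|^4+\eta q^4(1-q)^2,\ qz\,\big].
\]
Then $K=|z|^4+\eta q^4(1-q)^2$. There are two narratives, $(0,0)$ and $(1,0)$, and both induce $Q_0$. Their learning coefficients are $n/4$ and $(n+1)/4$, so $\Theta^{**}=\{(0,0)\}$. Up to a term that does not depend on $\t$, the exponent in $Z_{t,x}$ is
\[
-tK+\sqrt t\,q\,\xi\cdot z+O\big(\|x\|\sqrt{tK}\big).
\]
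On $U:=\{q\leq1/2\}$ we have $q|z|\leq C\sqrt K$, so the exponent is at most $C\|x\|^2$.

Suppose $\|x\|\leq\log t$ and $|\xi|\geq t^{-1/8}$. Consider the parameters with $q\geq1-t^{-1/2}$ and with $z$ within $t^{-1/4}/2$ of $t^{-1/4}\xi/|\xi|$. They have volume at least $t^{-C}$ and satisfy $tK\leq C$, and their exponent is at least $t^{1/8}/4-C\log t$. Let $\rho(t):=\exp(-t^{1/9})$. For every $\e>0$ and all large $t$, it follows that
\[
\{x:\Pi_{t,x}(U)>\e\rho(t)\}\subseteq\{|\xi|<t^{-1/8}\}\cup\{\|x\|>\log t\}.
\]
The last set has capacity at most $1/t$, by \eqref{eq:tail} below. There are two cases.
\begin{itemize}
\item $|Y|\geq5$. The test function $(2-|\xi|/\delta)_+$ gives $\capa\{|\xi|<\delta\}\leq C\delta^{n-3}\leq C\delta$ for $\delta\leq1$. By Theorem \ref{main1}, $\mu_t(U)=o(\rho(t))$ almost surely. By Berk's theorem, $\mu_t$ converges to the point mass at $(1,0)$.
\item $|Y|\in\{3,4\}$. The inclusion and the central limit theorem give $\mu_t(U)\to0$ in probability, so $(1,0)\in\Theta^\dag$. By Theorem \ref{main3}(i), also $(0,0)\in\Theta^\dag$, and the agent returns to it infinitely often.
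\end{itemize}
\end{example}

\section{Concluding Remarks}

The learning coefficient compares narratives when the empirical distribution equals the true one. Long-run beliefs depend on all the sampling errors that the agent keeps encountering, and capacity identifies these errors. Two questions remain open. One is to extend Theorem \ref{main1} to infinite outcome spaces, where the sampling error is infinite-dimensional. The other is to find the exact value of $\limsup_t\mu_t(U)$, which our comparisons up to constant factors do not give.

\appendix
\section{Proofs}

Definable sets form an o-minimal structure (van den Dries and Miller, 1994). We use the following consequences (van den Dries, 1998).
\begin{itemize}
\item A definable subset of $\R$ is a finite union of points and intervals, and their number is bounded in definable families.
\item Definable sets decompose into finitely many $C^1$ cells, on which given definable functions are $C^1$.
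\item Definable families of nonempty sets admit definable selections.
\item The frontier $\partial D:=\bar D\setminus D$ of a nonempty definable set has smaller dimension than $D$.
\item A definable function of one variable has a limit in $[-\infty,\infty]$ at infinity.
\end{itemize}
In particular,
\begin{equation}\label{eq:hardy}
f\text{ definable and bounded as }s\to\infty\quad\Longrightarrow\quad f'(s)=o(1/s),
\end{equation}
because a nonzero limit of $sf'(s)$ would make $f$ unbounded.

Capacity is monotone, subadditive, and at most one. A radial cutoff gives
\begin{equation}\label{eq:tail}
\capa\{\|x\|>r\}\leq Ce^{-r^2/3}.
\end{equation}

\subsection{The Evidence Is Comparable to a Definable Function}

\begin{lemma}\label{tame}
Let $U\subseteq\Theta$ be subanalytic with positive measure, and let $Z(w):=\int_Ue^{w\cdot\ell(\t)}d\t$. There is a definable $\tilde Z$ with $Z\asymp\tilde Z$ on $\R^Y$.
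\end{lemma}
\begin{proof}
Let $V(w,s):=\Leb\{\t\in U:w\cdot\ell(\t)\geq s\}$ and $F(w,s):=e^sV(w,s)$, so that $Z(w)=\int_\R F(w,s)ds$. By Comte, Lion and Rolin (2000), volumes in a bounded subanalytic family have the form
\[
V=P(f_1,\ldots,f_k,\log f_1,\ldots,\log f_k),
\]
with $P$ a polynomial and the $f_i$ positive and subanalytic. Hence $\tilde Z(w):=\sup_sF(w,s)$ is definable. Markov's inequality gives $\tilde Z\leq Z$.

Call a function $f(w,s)$ \textit{moderate} if there are $c,C>0$, independent of $w$, such that every bounded interval $I$ on which $f(w,\cdot)>0$ contains an interval of length $c|I|$ on which $\sup f\leq C\inf f$.

Subanalytic functions are moderate. Indeed, the preparation theorem (Lion and Rolin, 1997) splits the line, for each $w$, into a bounded number of points and intervals. On each interval, $f=a|s-s_0|^qu(s)$, where $|q|\leq C$, $1/C\leq u\leq C$, and $s_0$ lies outside the interval. Take the middle third of the longest piece of $I$.

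The function $V$ is also moderate. First shrink $I$ by a bounded factor so that each $f_i/a_i$ lies in $[1/C,C]$, for some numbers $a_i>0$. On this interval, $\log f_i=a_i'+\log(f_i/a_i)$ with $a_i':=\log a_i$. The logarithm restricted to $[1/C,C]$ is subanalytic. Treating the $a_i$ and $a_i'$ as additional free parameters, we see that $V$ agrees there with a member of a fixed subanalytic family. Now shrink the interval once more.

For each $w$, split $\{s:V>0\}$ into a bounded number of points and intervals on which $F$ is $C^1$ and either $\partial_sF\geq F/2$, or $\partial_sF\leq-F/2$, or $|\partial_sF|<F/2$. An interval of the first two kinds contributes at most $2\tilde Z$ to $Z$. On an interval of the third kind, $\partial_sV\leq-V/2$. Since $V$ is moderate, its length is at most $C$. Hence $Z\leq C\tilde Z$.
\end{proof}

\subsection{A Recurrence Test for Definable Sets}

Identify $H$ with $\R^n$, with inner product $\langle\cdot,\cdot\rangle$. Call $D$ \textit{admissible} if it is a definable subset of $\{(t,z):t\geq3,\ \|z\|\leq\sqrt{t\log t}\}$. Let $d_D(t,z)$ be the Euclidean distance from $(t,z)$ to $D$, and let
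\[
G_s(b):=\{x:d_D(e^s,e^{s/2}x)<b\}.
\]

\begin{appprop}\label{test}
Let $D$ be admissible. If $\int^\infty\capa(G_s(b))ds<\infty$ for every $b>0$, then $d_D(t,S_t)\to\infty$ almost surely. Otherwise, $\liminf_td_D(t,S_t)<\infty$ almost surely.
\end{appprop}

Some restriction on $D$ is needed. The set $\{(t,z):t\in\{4,8,16,\ldots\},\ \|z\|\leq\sqrt{t\log t}\}$ has finite integrals but is visited infinitely often.

We prove the proposition through three lemmas. Let $\B$ be a standard Brownian motion in $\R^n$. Then $O_s:=e^{-s/2}\B_{e^s}$ is a stationary and reversible Ornstein-Uhlenbeck process with invariant law $\gamma$. Its generator is $\mathcal L=\frac12(\Delta-\langle x,\nabla\rangle)$, and we write $P_r$ for its semigroup.

\begin{lemma}[Divergence]\label{div}
If $\int^\infty\capa(G_s(b))ds=\infty$, then almost surely $d_D(t,\B_t)<b$ for an unbounded set of real $t$.
\end{lemma}
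\begin{proof}
Let $(\cdot,\cdot)$ be the inner product of $L^2(\gamma)$ and $R:=(1-2\mathcal L)^{-1}$. For open $G$, the energy formula for capacity is
\[
\capa(G)=\sup\{2(g,1)-(g,Rg):0\leq g\in C_c(G)\}.
\]
It follows by smoothing the equilibrium measures of compact subsets of $G$ (Fukushima, Oshima and Takeda, 2011, Chapter 2). By separability, we may restrict $g$ to one countable family that contains $0$ and serves for all $G$. This also shows that our capacity integrands are measurable.

Let $g_s$ be the first member of the family that is supported in $G_s(b)$ and attains at least half the supremum. With $m_s:=(g_s,1)$, we have
\[
m_s\geq\tfrac14\capa(G_s(b)),\qquad m_s^2\leq(g_s,Rg_s)\leq2m_s.
\]
Thus $A_T:=\int_1^Tg_s(O_s)ds$ has a finite mean, which tends to infinity with $T$.

Let $\bar g_s:=g_s-m_s$ and $r:=|s-s'|$. Since $P_r$ is positive semidefinite,
\[
\operatorname{Cov}(g_s(O_s),g_{s'}(O_{s'}))=(\bar g_s,P_r\bar g_{s'})\leq\tfrac12(\bar g_s,P_r\bar g_s)+\tfrac12(\bar g_{s'},P_r\bar g_{s'}).
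\]
On Hermite polynomials of degree $j\geq1$, the operator $\int_0^\infty P_rdr$ acts as $2/j$ and $R$ acts as $1/(1+j)$. Therefore
\[
\Var(A_T)\leq2\int_1^T\!\!\int_0^\infty(\bar g_s,P_r\bar g_s)\,dr\,ds\leq8\int_1^T(g_s,Rg_s)ds\leq16\,\E A_T.
\]
By Chebyshev's inequality, $A_T\uparrow\infty$ almost surely. Each $A_T$ is finite, so $O_s\in G_s(b)$ for an unbounded set of $s$.
\end{proof}

The next proof uses Theorem 1.1 of Fefferman and Shvartsman (2018). Let $\Gamma$ assign a nonempty compact convex subset of $\R^n$ to each point of a metric space. Suppose its restriction to every set of at most $2^n$ points has a $1$-Lipschitz selection. The theorem states that $\Gamma$ then has a $C$-Lipschitz selection, where $C$ depends only on $n$.

\begin{lemma}[Convergence]\label{conv}
Let $D$ be admissible. If $\int^\infty\capa(G_s(b))ds<\infty$ for every $b$, then $d_D(t,\B_t)\to\infty$ almost surely.
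\end{lemma}
\begin{proof}
The claim is trivial if $D$ is bounded. Otherwise, $D$ has a nonempty section at every large $t$. All times below are large.

\textit{Step 1: a smooth distance.} We use the regularization of Lasry and Lions (1986). For $p\in\R^{1+n}$, let
\[
\phi(p):=2+\sup_q\inf_{q'}\big[d_D(q')+\tfrac12|q-q'|^2-|p-q|^2\big].
\]
This function is definable and $1$-Lipschitz, and $d_D+1\leq\phi\leq d_D+3$. It is $C^1$, because the infimum is strongly concave in $q$ and so has a unique maximizer, which is continuous in $p$.

Let $\psi(s,x):=\log\phi(e^s,e^{s/2}x)$ and $\delta_s:=e^{-s/2}$. Then $\|\nabla\psi\|\leq1/\delta_s$. On the ball $E_s:=\{\|x\|\leq3\sqrt s\}$, we have $0\leq\psi\leq s$.

\textit{Step 2: velocities for finitely many points.} For $x\in E_s$, define the compact convex set
\[
\Gamma_s(x):=\big\{w\in\R^n:\|w\|\leq2/\sqrt s,\ |\partial_s\psi(s,x)+\langle w,\nabla\psi(s,x)\rangle|\leq2\big\}.
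\]
We claim that, for all large $s$, any $2^n$ points $x_i\in E_s$ admit $w_i\in\Gamma_s(x_i)$ with
\[
\|w_i-w_j\|\leq\varrho_{ij}:=\|x_i-x_j\|+\delta_s.
\]
The set of $s$ at which this fails is definable. If it is unbounded, it contains a half-line, and we can select counterexamples $x_i(s)$ definably. These curves are eventually $C^1$. Apply \eqref{eq:hardy} to
\[
x_i/\sqrt s,\qquad\psi(s,x_i)/s,\qquad(\log\varrho_{ij})/s,\qquad(x_i-x_j)/\varrho_{ij},
\]
which are bounded in norm by $3$, $1$, $1/2$, and $1$. We obtain
\[
\|x_i'\|\leq\frac{3/2+o(1)}{\sqrt s},\qquad\Big|\frac d{ds}\psi(s,x_i(s))\Big|\leq1+o(1),\qquad\|x_i'-x_j'\|\leq\big(\tfrac12+o(1)\big)\varrho_{ij}.
\]
So $w_i:=x_i'(s)$ satisfies the requirements for large $s$, a contradiction.

\textit{Step 3: a flow.} Give distinct points of $E_s$ the distance $\|x-x'\|+\delta_s$. By the selection theorem, $\Gamma_s$ has a selection that is $C$-Lipschitz in this metric. On a maximal $\delta_s$-separated subset of $E_s$, the selection is $2C$-Lipschitz in the Euclidean metric. Extend it from this subset to $\R^n$ by Kirszbraun's theorem, project its values onto the ball of radius $2/\sqrt s$, and mollify at scale $\delta_s$.

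The resulting field $w_s$ is smooth and $2C$-Lipschitz, and it differs from the selection by $O(\delta_s)$ on $E_s$. Since $\|\nabla\psi\|\leq1/\delta_s$, the quantity $|\partial_s\psi+\langle w_s,\nabla\psi\rangle|$ is bounded on $E_s$, uniformly in $s$. By continuity, the same field satisfies this bound, increased by one, at all times close enough to $s$.

Glue these fields by a partition of unity in $s$, and multiply by a cutoff in $\|x\|/\sqrt s$. This gives a smooth field $w(s,x)$ that vanishes outside $E_s$, is $C$-Lipschitz in $x$, has norm at most $3/\sqrt s$, and satisfies
\begin{equation}\label{eq:flow}
|\partial_s\psi+\langle w,\nabla\psi\rangle|\leq C\quad\text{for }\|x\|\leq2\sqrt s.
\end{equation}

Fix a large integer $j$. For $s,r\in[j,j+1]$, let $\Phi_{s,r}$ be the flow of $w$ from time $s$ to time $r$. These diffeomorphisms are uniformly bi-Lipschitz and change $\|x\|^2$ by $O(1)$. They therefore change $\gamma$ by a bounded factor. For fixed $b$ and large $j$, we have $G_s(b)\subseteq\{\|x\|\leq\sqrt s+1\}$, so \eqref{eq:flow} holds along trajectories that start in $G_s(b)$. Hence $\Phi_{s,r}(G_s(b))\subseteq G_r(b')$, where $b':=e^C(b+3)$.

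\textit{Step 4: hitting probabilities.} Fix $r\in[j,j+1]$. The closure of $G_r(b')$ is a compact subset of $G_r(b'+1)$. By cutting off and mollifying, we find $f\in C_c^\infty$ with $f\geq1$ on $G_r(b')$ and
\[
\int(f^2+\|\nabla f\|^2)d\gamma\leq2\capa(G_r(b'+1)).
\]
Let $F(s,x):=f(\Phi_{s,r}(x))$. Then $F(s,\cdot)\geq1$ on $G_s(b)$, and $\partial_sF=-\langle w,\nabla F\rangle$. By Step 3, for every $s\in[j,j+1]$,
\[
\int\big(F^2+\|\nabla F\|^2+(\partial_sF)^2\big)d\gamma\leq C\capa(G_r(b'+1)).
\]
Following Lyons and Zheng (1988), apply It\^o's formula to $O$ and to its time reversal on $[j,j+1]$, and subtract. The terms with $\mathcal LF$ cancel, which leaves
\[
F(s,O_s)=F(j,O_j)+\tfrac12\big(M_s+\hat M_s-\hat M_j\big)+\int_j^s\partial_sF(\tau,O_\tau)d\tau.
\]
Here $M$ is a forward and $\hat M$ a backward martingale, each with terminal second moment $\int_j^{j+1}\!\int\|\nabla F\|^2d\gamma\,ds$. By Doob's inequality,
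\[
\P\big(O_s\in G_s(b)\text{ for some }s\in[j,j+1]\big)\leq\E\sup_sF(s,O_s)^2\leq C\capa(G_r(b'+1)).
\]
Average over $r\in[j,j+1]$, sum over $j$, and apply the Borel-Cantelli lemma for each integer $b$.
\end{proof}

To pass between $\B$ and $S$, let $\Sigma$ denote either process at integer times. We use two standard local limit bounds. There is $b_0$ such that, for all $j\geq1$ and all $z$,
\begin{equation}\label{eq:llt}
\P(\|\Sigma_j-z\|\leq b_0)\leq Cj^{-n/2}e^{-c\|z\|^2/j}.
\end{equation}
For each $M$, the same probability is at least $c_Mj^{-n/2}$ when $\|z\|\leq M\sqrt j$ and $j$ is large. For $S$, these follow from Stirling's formula and Hoeffding's inequality.

\begin{lemma}[Near misses]\label{miss}
Let $-1\leq k\leq n$ and $a_k:=3^{-k-2}$. Let $D$ be admissible with $\dim D\leq k+1$. Almost surely, if $d_D(t,\Sigma_t)\leq t^{a_k}$ infinitely often, then $\liminf_td_D(t,\Sigma_t)<\infty$.
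\end{lemma}
\begin{proof}
The claim is vacuous for bounded $D$, which covers $k=-1$. It is preserved by finite unions. We use induction on $k$. Since $a_k<a_{k-1}$, we may discard pieces that are bounded or have dimension at most $k$.

\textit{Step 1: reduction to a graph.} Decompose $D$ into $C^1$ cells, with $t$ as the first coordinate. The sections of an unbounded cell of dimension $k+1$ are $k$-dimensional manifolds. Split the cell according to which $k\times k$ minor of a basis of their tangent space is largest in absolute value. Reorder the coordinates as $z=(p,q)\in\R^k\times\R^{n-k}$ so that this minor belongs to $p$, and decompose again.

On the new cells of dimension $k+1$, the projection to $(t,p)$ is a local diffeomorphism. We may therefore assume that
\[
D=\{(t,p,\varphi(t,p)):(t,p)\in\Omega\},
\]
with $\Omega$ open and $\varphi$ of class $C^1$. By Cramer's rule, $\|\partial_p\varphi\|\leq C$.

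After discarding a bounded piece, we also have $\|\partial_t\varphi\|\leq t^{-1/3}$ on $\Omega$. Otherwise, select a definable curve $z(t)=(p(t),\varphi(t,p(t)))$ of violations. Applying \eqref{eq:hardy} to $z/\sqrt{t\log t}$ gives $\|z'\|=O(\sqrt{\log t/t})$. The chain rule then gives the same bound for $\partial_t\varphi$ along the curve, a contradiction.

\textit{Step 2: staying away from the frontier.} Write $a:=a_k\leq1/9$. The set $\partial D$ is admissible, has dimension at most $k$, and satisfies $d_D\leq d_{\partial D}$. If $d_{\partial D}(t,\Sigma_t)\leq t^{3a}$ infinitely often, the induction hypothesis applies. It remains to treat infinitely many \textit{near misses}, by which we mean points $(t,z)$ with $d_D(t,z)\leq t^a$ and $d_{\partial D}(t,z)>t^{3a}$.

Let $(t,p,q)$ be a near miss with $t$ large. Take a point of $D$ within $2t^a$ of it, and the largest ball in $\Omega$ centered at its projection. The function $\varphi$ is $C$-Lipschitz on this ball. Its limit at a boundary point of the ball that lies outside $\Omega$ yields a point of $\partial D$, so the radius is at least $ct^{3a}$. Consequently,
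\begin{equation}\label{eq:miss}
\Omega\text{ contains a ball of radius }ct^{3a}\text{ around }(t,p),\qquad\|q-\varphi(t,p)\|\leq Ct^a.
\end{equation}

\textit{Step 3: the case $n-k\geq3$.} By \eqref{eq:miss}, the near misses at date $t$ are covered by $C(t\log t)^{k/2}t^{a(n-k)}$ balls of radius $b_0$. By \eqref{eq:llt}, their probability is at most $C(\log t)^nt^{-7/6}$. This is summable, so only finitely many occur.

\textit{Step 4: the case $n-k\leq2$.} Condition on a near miss $(t,\Sigma_t)=(t,p,q)$. Restrict $\varphi(t,\cdot)$ to the ball in \eqref{eq:miss}, and extend it to a $C$-Lipschitz map $\bar\varphi$ on $\R^k$. Let
\[
\mathcal T:=\{(p',q'):\|q'-\bar\varphi(p')\|\leq b\},
\]
where the constant $b$ is large enough that $\mathcal T$ contains the $b_0$-neighborhood of the graph of $\bar\varphi$.

Sum the local limit bounds over a net of this graph. From any starting point, the walk lies in $\mathcal T$ after $j$ steps with probability at most $Cj^{-(n-k)/2}$. From $(p,q)$, this probability is at least $cj^{-(n-k)/2}$ for $j\geq t^{2a}$. Let $T:=\lfloor t^{5a/2}\rfloor$. Apply the strong Markov property at the first visit to the expected number of visits. The probability of reaching $\mathcal T$ within $T$ steps is then at least
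\[
\frac{c\sum_{t^{2a}\leq j\leq T}j^{-(n-k)/2}}{1+C\sum_{1\leq j\leq T}j^{-(n-k)/2}},
\]
which is bounded away from zero because $n-k\leq2$.

With probability tending to one, the walk moves by at most $t^{2a}$ during these $T$ steps. Moreover, $T=o(t^{3a})$, and the passage of $T$ periods changes $\varphi$ by at most $Tt^{-1/3}\leq1$. Hence, with conditional probability at least $c$, some $t'>t$ has $d_D(t',\Sigma_{t'})\leq b+1$. By L\'evy's zero-one law, infinitely many near misses almost surely produce infinitely many such dates.
\end{proof}

\begin{proof}[Proof of Proposition \ref{test}]
The increments of $S$ are bounded and centered, with identity covariance. By Einmahl (1989), we can couple $S$ and $\B$ so that $\|S_t-\B_t\|=o(t^{a_n})$ almost surely. The oscillation of $\B$ on $[t,t+1]$ is almost surely $O(\log t)$.

If some integral diverges, Lemma \ref{div} gives $d_D(t,S_t)\leq t^{a_n}$ infinitely often, and Lemma \ref{miss} applies to $S$. If all the integrals converge, Lemmas \ref{conv} and \ref{miss}, applied to $\B$, give $d_D(t,\B_t)>t^{a_n}$ for all large integers $t$. Hence $d_D(t,S_t)\to\infty$.
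\end{proof}

\subsection{Proof of Theorem \ref{main1}}\label{app:main1}

Part (i) is trivial if $U$ is null. Otherwise, let $\pi(t,z):=\Pi_{t,z/\sqrt t}(U)/\rho(t)$, so that $\mu_t(U)/\rho(t)\asymp\pi(t,S_t)$. The functions $K$ and $\ell$ are bounded. So is $(\log\rho)'$ for large $t$, by \eqref{eq:hardy} applied to $(\log\rho)/t$. Hence
\begin{equation}\label{eq:lip}
\log\pi\text{ is Lipschitz in }(t,z)\text{ for large }t.
\end{equation}
Lemma \ref{tame}, applied to $U$ and $\Theta$ at $w=tP_*+z$, gives a definable $\tilde\pi\asymp\pi$. Define the admissible sets
\[
D(\e):=\{(t,z):t\geq3,\ \|z\|\leq\sqrt{t\log t},\ \tilde\pi(t,z)>\e\}.
\]

Suppose $\CC(U,\e\rho)<\infty$ for all $\e$. Fix $\e$ and $b$, and take $D=D(\e)$. By \eqref{eq:lip}, there is $\e'>0$ with $G_{\log t}(b)\subseteq\{x:\Pi_{t,x}(U)>\e'\rho(t)\}$ for large $t$. By Proposition \ref{test}, almost surely $(t,S_t)\notin D(\e)$ for large $t$. The law of the iterated logarithm gives $\|S_t\|\leq\sqrt{t\log t}$ eventually, so $\tilde\pi(t,S_t)\leq\e$ eventually. Letting $\e\downarrow0$ along a sequence gives $\mu_t(U)/\rho(t)\to0$.

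Suppose instead that $\CC(U,\e\rho)=\infty$ for some $\e$. Take $D=D(c\e)$ with $c$ small. Then
\[
\{x:\Pi_{t,x}(U)>\e\rho(t)\}\subseteq G_{\log t}(1)\cup\{\|x\|>\sqrt{\log t}\}.
\]
By \eqref{eq:tail}, $\int^\infty\capa(G_s(1))ds=\infty$. Proposition \ref{test} and \eqref{eq:lip} give $\limsup_t\pi(t,S_t)>0$ almost surely.

Part (ii) is part (i) with $\rho\equiv1$. Part (iii) follows from (i) because $\CC(U,t^{-\alpha})<\infty$ implies $\CC(U,\e t^{-\alpha/2})<\infty$ for all $\e>0$. \qed

\subsection{Proofs of Theorem \ref{main2} and Corollary \ref{lil}}\label{app:main2}

We use two properties of $\Psi$:
\begin{equation}\label{eq:psi}
0\leq(\log\Psi)'(z)\leq C(1+|z|),\qquad\log\Psi(z)=\tfrac14z_+^2+O(1+|z|).
\end{equation}
For the first, normalize the integrand of $\Psi$ to a probability density, so that $(\log\Psi)'=\E\sqrt r$. Integration by parts gives $(\E\sqrt r)^2\leq\E r=\ul+\frac z2\E\sqrt r$. The second follows by completing the square if $z\geq0$, and from $ce^{-|z|}\leq\Psi(z)\leq\Psi(0)$ if $z\leq0$.

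\begin{lemma}\label{laplace}
Suppose Assumption \ref{as2} holds. Let $U,U'\subseteq\Theta$ be Borel sets such that $U'$ contains all parameters within some positive distance of $U$. For large $t$, $s=\log t$, and $\|x\|^2\leq6\log s$,
\[
\Pi_{t,x}(U)\leq C\big(\hat\Pi_{s,x}(U')+s^{-1/2}\big),\qquad\hat\Pi_{s,x}(U)\leq C\big(\Pi_{t,x}(U')+s^{-1/2}\big).
\]
\end{lemma}
\begin{proof}
Replace $\ell$ by $\ell-\ell_*$ in $Z_{t,x}$, which does not change $\Pi_{t,x}$. It suffices to prove
\begin{equation}\label{eq:two}
t^{\ul}Z_{t,x}(U)\leq C\big(\hat Z_{s,x}(U')+1/s\big),\qquad\hat Z_{s,x}(U)\leq C\big(t^{\ul}Z_{t,x}(U')+1/s\big).
\end{equation}
Indeed, $\nu_1\neq0$, so \eqref{eq:psi} gives $\hat Z_{s,x}(\Theta)\geq ce^{-C\|x\|}\geq s^{-1/2}$. Then \eqref{eq:two} with $U=U'=\Theta$ gives $t^{\ul}Z_{t,x}(\Theta)\asymp\hat Z_{s,x}(\Theta)$, and we can divide.

The set $\{K>\e_0\}$ contributes an exponentially small amount. By \eqref{eq:charts}, we may work in one chart. With $r:=tu^{2k}$, its contribution to $t^{\ul}Z_{t,x}(U)$ is
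\begin{equation}\label{eq:chart}
\int\1_U(g(u))\,r^{\ul}e^{-r+\sqrt r\,x\cdot v(u)}\prod_{j\in J}\frac{du_j}{u_j}\prod_{j\notin J}u_j^{h_j-2\ul k_j}du_j.
\end{equation}
Let $\sigma_j:=-2k_j\log u_j\geq0$, so that $\log r=s-\sum_j\sigma_j$. For $j\in J$, the measure $du_j/u_j$ is a constant multiple of $d\sigma_j$. Write $u^I$ for $u$ with the coordinates in $I$ set to zero.

\textit{Truncations.} The integrand is at most $s^Cr^{\ul}e^{-r/2}$, and the set $\{i\leq\log r\leq i+1\}$ has measure at most $C(s+|i|)^d$. For a large constant $M$, we may therefore restrict $r$ to the window $[s^{-M},M\log s]$. This changes \eqref{eq:chart} and $s^d\Psi(x\cdot v)$ by $O(1/s)$.

The variables $\sigma_j$ have a finite exponential moment under the finite factors of our measures. We may thus also discard $\{\sum_{j\notin J}\sigma_j>s/2\}$ in \eqref{eq:chart}, and $\{\sum_{j\notin I}\sigma_j>s/2\}$ in the integral against $\omega_I$. The cost is at most $s^Ce^{-cs}$.

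Inside the window, setting coordinates that are at most $1/s$ to zero in $v(u)$ changes the exponent by $O(s^{-1/2}\log s)=o(1)$.

\textit{First inequality.} Fix a small $\tau>0$. Split the domain according to
\[
I_0:=\{j\in J:u_j\leq1/s\},\qquad I_1:=\{j\in J:1/s<u_j\leq\tau\},\qquad I:=I_0\cup I_1.
\]
If $I_0$ were empty, then $\sum_j\sigma_j\leq s/2+C\log s$, which is outside the window. For small $\tau$, we have $\1_U(g(u))\leq\1_{U'}(g(u^I))$.

Replace $v(u)$ by $v(u^{I_0})$ and integrate over the coordinates in $I_0$. Their sum $\sum_{j\in I_0}\sigma_j$ is at most $2s$, so it has density at most $Cs^{|I_0|-1}$. The integral is thus at most $Cs^{|I_0|-1}\Psi(x\cdot v(u^{I_0}))$.

If $I_1\neq\emptyset$, replace $u^{I_0}$ by $u^I$. By \eqref{eq:psi}, this costs a factor of at most $\exp(C(1+\|x\|^2)\sqrt\tau)\leq s^{1/2}$ for small $\tau$. Integrating over the coordinates in $I_1$ costs at most $(\log s)^{|I_1|}$. The product of these two factors is at most $s^{|I_1|}$.

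For $j\in J\setminus I$, we have $du_j/u_j\leq du_j/\tau$. Altogether, this part of \eqref{eq:chart} is at most
\[
Cs^{|I|-1}\int\1_{U'}(g)\,\Psi(x\cdot v)\,d\omega_I,
\]
which is at most $C\hat Z_{s,x}(U')$.

\textit{Second inequality.} Fix a nonempty $I\subseteq J$. Take a point of its face with $g(u^I)\in U$ and $\sum_{j\notin I}\sigma_j\leq s/2$. Integrate over $u_j\leq1/s$ for $j\in I$, where $g(u)\in U'$. On this region, $\sum_{j\in I}\sigma_j$ has density at least $cs^{|I|-1}$ at every value above $s/3$, and these values cover the window. The integral is therefore at least $cs^{|I|-1}\Psi(x\cdot v(u^I))-O(1/s)$. Integrate over the face, using $du_j/u_j\geq du_j$ for $j\in J\setminus I$, and sum over the finitely many faces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $A_s(U,\e):=\{x:\hat\Pi_{s,x}(U)>\e\}$. By \eqref{eq:tail}, $\capa\{\|x\|^2>6\log s\}\leq Cs^{-2}$. Apply Lemma \ref{laplace} to $B(\t,r)$ and $B(\t,2r)$. Theorem \ref{main1}(ii) then says that $\t\in\Theta^\dag$ if and only if for every $r$ there is $\e$ with $\int_1^\infty\capa(A_s(B(\t,r),\e))ds=\infty$.

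By Tonelli's theorem, it remains to show that, uniformly in $s$,
\[
c\int_{A_s(U,\e)}(1+\|x\|^2)d\gamma\leq\capa(A_s(U,\e))\leq C\int_{A_s(U,\e/2)}(1+\|x\|^2)d\gamma.
\]
Gaussian integration by parts gives $\int(\|x\|^2-n)f^2d\gamma=2\int f\langle x,\nabla f\rangle d\gamma$. Hence
\[
\int\|x\|^2f^2d\gamma\leq2n\int f^2d\gamma+4\int\|\nabla f\|^2d\gamma,
\]
which proves the lower bound. For the upper bound, use $f:=\min\{1,(\log_2(2\hat\Pi_{s,x}(U)/\e))_+\}$. It equals one on $A_s(U,\e)$ and vanishes outside $A_s(U,\e/2)$. By \eqref{eq:psi}, $\|\nabla f\|\leq C(1+\|x\|)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{lil}]
Suppose $X_t/\sqrt{2\log s}\to\zeta$ along a sequence of dates, with $\|\zeta\|\leq1$. By \eqref{eq:psi},
\[
s^m\Psi(X_t\cdot v)=s^{m+\frac12(\zeta\cdot v)_+^2+o(1)}
\]
uniformly on the supports of the $\nu_m$. These supports are compact, and each of their points has only neighborhoods of positive measure. Hence $\hat\Pi_{s,X_t}$ concentrates on $\Theta_\zeta$ along the sequence. By Lemma \ref{laplace}, so does $\mu_t$.

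By the law of the iterated logarithm, almost surely every $\zeta$ in the unit ball arises in this way. Every limit point of $\mu_t$ is supported on $\Theta^\dag$, so $\Theta^\dag$ intersects $\Theta_\zeta$. Almost surely, every sequence of dates also has a subsequence of this form. The union of the $\Theta_\zeta$ is closed by the maximum theorem, and it attracts the posterior, so it contains $\Theta^\dag$.
\end{proof}

\subsection{Proof of Proposition \ref{endo}}\label{app:endo}

There is a finite history after which $a$ is played forever with positive probability. The belief at this history satisfies Assumption \ref{as1}(iii). As long as $a$ is played, later beliefs coincide with the exogenous posteriors $\mu_t$ from this prior. Almost surely, all limit points of $\mu_t$ are supported on $\Theta^\dag(a)$.

We claim that almost surely some limit point induces a single distribution. Fix outcomes $y\neq y'$ with unit vectors $e_y$ and $e_{y'}$. Let $\phi:=\ell_y-\ell_{y'}$, and let $\bar\phi(w)$ be its mean under the belief proportional to $e^{w\cdot\ell}\mu_0$. The derivative of $\bar\phi$ in the direction $e_y-e_{y'}$ is the variance of $\phi$. A bounded tilt changes this variance by a bounded factor, so
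\[
\Var_{\mu_t}(\phi)\leq C\big[\bar\phi(N_t+e_y-e_{y'})-\bar\phi(N_t)\big].
\]
The function $\bar\phi$ is bounded, and the total variation distance between the laws of $N_t$ and $N_t+e_y-e_{y'}$ tends to zero. Hence $\E\Var_{\mu_t}(\phi)\to0$. Along a deterministic subsequence, these variances vanish almost surely for all pairs $y,y'$. On the support of a limit point $\mu$ of this subsequence, all ratios $Q^a_\t(y)/Q^a_\t(y')$ are constant. This proves the claim.

We conclude as in Jin (2026, Lemmas A.2 and A.4). The value function $W$ is weakly continuous, because the Bellman operator is a contraction that preserves continuity. Action $a$ attains the maximum in the Bellman equation along the path, and hence at $\mu$. Playing $a$ does not change $\mu$, so the normalized value $W(\mu)$ equals the expected flow payoff of $a$. It is also at least the expected flow payoff of any other action, since that action can be played forever. Thus $a$ is a myopic best reply to $\mu$.

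Under Assumption \ref{as2}, every limit point induces a single distribution. The last argument then applies to the limit points in the proof of Corollary \ref{lil}. \qed

\subsection{Proof of Theorem \ref{main3}(i)}\label{app:main3}

Let $U$ be a ball around a point of $\Theta^{**}_m$. By \eqref{eq:vol} and compactness, $\Leb\{K\leq\delta\}\leq C\Leb(U\cap\{K\leq\delta\})$ for all $\delta>0$. Hence $\Pi_{t,0}(U)\geq\e$ for some $\e>0$ and all $t$. By Theorem \ref{main1}, it suffices to find $\e'>0$ such that $A_t:=\{x:\Pi_{t,x}(U)>\e'\}$ has capacity at least $c/\log t$ for large $t$.

If $n\leq2$, then \eqref{eq:lip} shows that $A_t$ contains the ball of radius $t^{-1/2}$ around $0$ when $\e'$ is small. In dimension one or two, this ball has capacity at least $c/\log t$. If the model is correctly specified, the conclusion follows from \eqref{eq:jin}. So let $n=3$ and $\|Q_\t-P_*\|\geq2c_0>0$ on $\Theta$.

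We construct a path in $A_t$. Draw $\t'$ from $\Pi_{t,0}(\cdot\mid U)$, draw $\lceil\sqrt t\,\rceil$ fictitious outcomes from $Q_{\t'}$, and update $\Pi_{t,0}$ on them one at a time. The odds against $U$ form a nonnegative martingale that starts below $1/\e$. With probability at least $1/2$, they never exceed $2/\e$.

Let $z_j$ be the vector of the first $j$ fictitious counts minus $jP_*$, and let $x_j:=z_j/\sqrt t$. By Chebyshev's inequality, the last $x_j$ has norm at least $c_0$ with probability tending to one. Fix a fictitious sample with both properties. Then $x_0=0$, $\|x_{j+1}-x_j\|\leq C/\sqrt t$, and $\|x_j\|\leq C$.

The belief after $j$ fictitious outcomes is proportional to $e^{-jK}\Pi_{t,x_j}$, and it gives $U$ probability at least $\e/3$. Since $\Leb\{K\leq1/t\}\geq t^{-C}$, a large constant $M$ satisfies
\[
\Pi_{t,x_j}(K>M/\sqrt t)\leq t^Ce^{(C-M)\sqrt t}\leq\tfrac12
\]
for large $t$. Hence $\int e^{-jK}d\Pi_{t,x_j}\geq c$, and so $\Pi_{t,x_j}(U)\geq c\e/3$. By \eqref{eq:lip}, for small $\e'$ the set $A_t$ contains the $t^{-1/2}$-neighborhood of the polygonal path through the $x_j$.

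For each integer $1\leq i\leq c_0\sqrt t$, choose a point of this path with norm $i/\sqrt t$. Average the uniform measures on the balls of radius $t^{-1/2}$ around these points. The resulting probability measure on $A_t$ has Newtonian energy at most
\[
\frac Ct\sum_{i,i'}\frac{\sqrt t}{1+|i-i'|}\leq C\log t.
\]
The union of the balls therefore has Newtonian capacity at least $c/\log t$. On a fixed bounded region, Gaussian capacity is at least a constant multiple of Newtonian capacity, as one sees by multiplying test functions by a cutoff. Thus $\capa(A_t)\geq c/\log t$. \qed

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{0pt}
\item Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \textit{Ann. Math. Statist.} 37, 51--58.
\item Bhattacharya, A., D. Pati and S. Plummer (2020). Evidence bounds in singular models: probabilistic and variational perspectives. arXiv:2008.04537.
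\item Comte, G., J.-M. Lion and J.-P. Rolin (2000). Nature log-analytique du volume des sous-analytiques. \textit{Illinois J. Math.} 44, 884--888.
\item van den Dries, L. (1998). \textit{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item van den Dries, L. and C. Miller (1994). On the real exponential field with restricted analytic functions. \textit{Israel J. Math.} 85, 19--56.
\item Dvoretzky, A. and P. Erd\H{o}s (1951). Some problems on random walk in space. \textit{Proc. Second Berkeley Symposium}, 353--367.
\item Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \textit{J. Multivariate Anal.} 28, 20--68.
\item Erd\H{o}s, P. (1942). On the law of the iterated logarithm. \textit{Ann. of Math.} 43, 419--436.
\item Esponda, I. and D. Pouzo (2016). Berk-Nash equilibrium: a framework for modeling agents with misspecified models. \textit{Econometrica} 84, 1093--1130.
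\item Fefferman, C. and P. Shvartsman (2018). Sharp finiteness principles for Lipschitz selections. \textit{Geom. Funct. Anal.} 28, 1641--1705.
\item Fudenberg, D., G. Lanzani and P. Strack (2021). Limit points of endogenous misspecified learning. \textit{Econometrica} 89, 1065--1098.
\item Fukai, Y. and K. Uchiyama (1996). Wiener's test for space-time random walks and its applications. \textit{Trans. Amer. Math. Soc.} 348, 4131--4152.
\item Fukushima, M., Y. Oshima and M. Takeda (2011). \textit{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.
\item Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. \textit{Ann. of Math.} 79, 109--326.
\item Jin, D. J. (2026). Singular equilibrium and selection of narratives. arXiv:2610.11615.
\item Lasry, J.-M. and P.-L. Lions (1986). A remark on regularization in Hilbert spaces. \textit{Israel J. Math.} 55, 257--266.
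\item Lion, J.-M. and J.-P. Rolin (1997). Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \textit{Ann. Inst. Fourier} 47, 859--884.
\item Lyons, T. J. and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \textit{Ast\'erisque} 157--158, 249--271.
\item Moreau, M., G. Oshanin, O. B\'enichou and M. Coppey (2003). Pascal principle for diffusion-controlled trapping reactions. \textit{Phys. Rev. E} 67, 045104.
\item Nagayasu, S. and S. Watanabe (2020). Asymptotic behavior of free energy when optimal probability distribution is not unique. arXiv:2012.08338.
\item Robbins, H. and D. Siegmund (1970). Boundary crossing probabilities for the Wiener process and sample sums. \textit{Ann. Math. Statist.} 41, 1410--1429.
\item Spitzer, F. (1958). Some theorems concerning 2-dimensional Brownian motion. \textit{Trans. Amer. Math. Soc.} 87, 187--197.
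\item Watanabe, S. (2009). \textit{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press.
\item Watanabe, S. (2010). Asymptotic learning curve and renormalizable condition in statistical learning theory. \textit{J. Phys. Conf. Ser.} 233, 012014.
\end{description}}

\end{document}
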